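# Direct Loss Minimization Can Be Exponentially More Efficient than Bayesian Inference in Gaussian Process Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper compares direct loss minimization (DLM) with variational and exact inference in Gaussian process (GP) classification, under log loss. The main example is a halfspace with random label noise and inverse polynomial margin on the sphere in $\mathbb R^d$. With the probit likelihood, an RBF kernel and $2d$ fixed pseudo inputs, DLM with clipped predictions reaches excess log loss $\eta$ from $\mathrm{poly}(d,1/\eta)$ examples. Stochastic gradient descent on a subfamily of Gaussian posteriors does so in polynomial time. In contrast, for every centered GP prior of bounded variance there is such a task on which the exact probit posterior has constant excess log loss until it sees $2^{\Omega(d)}$ examples. The same holds for ELBO solutions whose regularization weight is bounded below.

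Two further separations address natural remedies. For a noisy quadratic boundary, $4d$ pseudo inputs suffice for DLM, whereas on large samples the probit ELBO needs $2^{\Omega(d)}$, with any regularization weight and learned RBF hyperparameters. For labels produced by random halfspaces, DLM again needs polynomially many examples, whereas exact inference with any isotropic kernel and any monotone likelihood needs superpolynomially many, as measured by its average sequential loss.

## 1 Introduction

A Bayesian learner first computes a posterior and considers the loss only when it has to predict. Direct loss minimization (DLM) instead chooses the distribution over latent variables by the loss of the predictions it produces. Wei, Sheth and Khardon (2021) developed DLM for sparse Gaussian processes and found that it often predicts better than variational inference. In this paper we ask how large that advantage can be in classification.

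To explain the question, take a prior $p(f)$ and a likelihood $p(y_i|f_i)$, where $f_i=f(x_i)$. The negative evidence lower bound (ELBO) and the log loss DLM objective are

$$J_{\rm ELBO}(q)=\sum_{i=1}^n E_q[-\log p(y_i|f_i)]+\beta\, d_{KL}(q\|p),$$

$$J_{\rm DLM}(q)=\sum_{i=1}^n -\log E_q[p(y_i|f_i)]+\beta\, d_{KL}(q\|p).$$

For $\beta=1$, the unrestricted minimizer of the first objective is the exact posterior.

Existing theory attributes the benefit of the second objective to misspecification. Binary GP classification appears to leave little room for this. Every continuous class probability in $(0,1)$ equals $\Phi(f)$ for a continuous $f$, where $\Phi$ is the normal CDF, and on a compact domain an RBF prior has every such $f$ in its support. One might therefore expect that the best a sparse method can do is match the exact posterior.

We show that DLM can do exponentially better. If $q(f(x))$ has mean $t\,g(x)$ and variance $1+g(x)^2$, the probit prediction is

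$$\Phi\Big(t\,g(x)\big/\sqrt{2+g(x)^2}\Big).$$

As $g$ is scaled up this tends to $\Phi(t\,\mathrm{sign}\,g(x))$. A smooth function with the right sign thus yields a sharp boundary with the right noise level on both sides. The ELBO cannot use this solution, because it pays about $g(x_i)^2$ for each mislabeled example. It must build the jump from a function of moderate size, and in high dimension that is very expensive.

Our positive results are for RBF kernels and predictions clipped to $[1/n,1-1/n]$. On three tasks defined below, every near minimizer of $J_{\rm DLM}$ learns from polynomially many examples, for every $\beta\in[0,\sqrt n]$ (Corollary 3). For random label noise with a margin we also give a finite time global guarantee for stochastic gradient descent on a subfamily of Gaussian posteriors. It holds for every input distribution (Theorem 5).

Our main results are three lower bounds, one for each way of trying to close the gap.

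- **A better kernel.** For noisy halfspaces, the exact probit posterior and the ELBO solutions need $2^{\Omega(d)}$ examples to get below a constant excess log loss. This holds for every continuous kernel of bounded variance, any number of pseudo inputs, and $\beta$ bounded below (Theorem 6).
- **More tuning.** For a noisy quadratic boundary, the probit ELBO needs $2^{\Omega(d)}$ pseudo inputs where $4d$ suffice for DLM. This holds for every $\beta\ge0$ and learned RBF hyperparameters and locations, provided the sample is polynomially larger than the number of pseudo inputs (Theorem 7).
- **A better likelihood.** For labels from random halfspaces, exact inference has average excess log loss $\Omega(k^{-4})$ over its first $n$ predictions, for some $n\ge d^{k/2}$, whenever $d$ is large and $k\le d^{1/25}$. This holds for all isotropic kernels, all monotone likelihoods, and all hyperpriors over them (Theorem 10).

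In short, training the covariance on the predictive loss lets a sparse GP learn class probabilities that exact inference in the same model cannot learn from polynomially many examples. All of the separations concern log loss. We do not prove a separation in classification error.

## 2 ELBO and DLM for GP Classification

Examples $(x_i,y_i)\in\mathbb R^D\times\{\pm1\}$ are i.i.d., with input distribution $\rho$. Except in Section 6, the prior is a centered GP with kernel $K$ and reproducing kernel Hilbert space $\mathcal H$, and the likelihood is $\Phi(yf(x))$. The function $\ell=-\log\Phi$ satisfies $0<\ell''<1$, and $\ell(z)\ge z^2/2$ for $z\le0$.

A *sparse posterior* has the form $q(u)p(f|u)$, where $u=f(Z)$ for $M$ pseudo inputs $Z$ and $q(u)=\mathcal N(m,V)$. Its marginal mean and variance are

$$\mu(x)=K_{xu}K_{uu}^{-1}m,\qquad v(x)=K_{xx}+K_{xu}K_{uu}^{-1}(V-K_{uu})K_{uu}^{-1}K_{ux},$$

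and it predicts

$$q(y|x)=\Phi\Big(y\,\mu(x)\big/\sqrt{1+v(x)}\Big).\tag{1}$$

Let $\mathcal Q_M$ be the set of sparse posteriors with at most $M$ pseudo inputs and an RBF kernel. The locations, the amplitude and the per-coordinate lengthscales are arbitrary. Our constructions use only $K_0(x,z)=e^{-\|x-z\|^2/2}$.

The *excess log loss* of a predictor is

$$\mathcal E(q)=E_{x\sim\rho}\,d_{KL}\big(P(\cdot|x)\,\|\,q(\cdot|x)\big).$$

We write $\bar q$ for the predictor whose probabilities are clipped to $[1/n,1-1/n]$.

Labels follow a concept $h$ *with noise $\epsilon$* if $y=h(x)$ with probability $1-\epsilon$ at every $x$. We fix $\epsilon\in(0,1/4]$ and put $t^*=\Phi^{-1}(1-\epsilon)$. Let $\mathbb S$ be the unit sphere in $\mathbb R^d$, $d\ge3$. We study three tasks.

- **Task A (noisy halfspace).** Here $x\in\mathbb S$ and $r(x)=\sqrt d\,w^\top x$ for a unit vector $w$. Labels follow $h=\mathrm{sign}\,r$ with noise $\epsilon$.
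- **Task B (noisy quadric).** Here $x=(a,b)\in\mathbb S\times\mathbb S$ and $r(x)=\sqrt d\,a^\top b$. Labels follow $h=\mathrm{sign}\,r$ with noise $\epsilon$.
- **Task C (random halfspaces).** Here $x\in\mathbb S$ and $w,\tilde w$ are orthonormal. Each label is $\mathrm{sign}(W^\top x)$ for a fresh $W\sim\mathcal N(w,ww^\top+\tilde w\tilde w^\top)$, so that
$$P(y=1|x)=\Phi\Big(w^\top x\big/\sqrt{(w^\top x)^2+(\tilde w^\top x)^2}\Big).$$

Let $\nu$ be the uniform distribution on the input space. Task C always uses $\rho=\nu$. Tasks A and B use either $\nu$ or a *focused* distribution, which puts half its mass near the boundary. For $\delta\le1/4$, let $\nu_\delta$ be $\nu$ conditioned on $\delta\le|r|\le2\delta$. The focused distribution is

$$\tfrac12\nu(\,\cdot\mid |r|\ge\delta)+\tfrac12\nu_\delta\ \text{ in Task A},\qquad \tfrac12\nu+\tfrac12\nu_\delta\ \text{ in Task B}.$$

Focused Task A has margin $\delta/\sqrt d$. Its true latent function $t^*h$ is continuous on the support of $\rho$, so it lies in the support of the RBF prior.

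Under $\nu$, the variable $r$ has the same symmetric law in Tasks A and B. Its density on $[-1,1]$ lies between two absolute positive constants. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\epsilon$ and on quantities that a statement declares fixed.

## 3 Learning from Polynomially Many Examples

We first describe a family of predictors that a sparse posterior can express at low KL cost. Let $S\subset\mathcal H$ be the span of the functions $K(\cdot,z)$, $z\in Z$.

**Lemma 1.** *Suppose $K(x,x)=1$. For any $g_0,g_1,\dots,g_J\in S$ there is a sparse posterior with*

$$q(y|x)=\Phi\bigg(\frac{y\,g_0(x)}{\sqrt{2+\sum_{j\ge1}g_j(x)^2}}\bigg),\qquad d_{KL}(q\|p)\le\frac12\sum_{j\ge0}\|g_j\|_{\mathcal H}^2 .$$

*Proof.* Take $m=g_0(Z)$ and $V=K_{uu}+\sum_{j\ge1}g_j(Z)g_j(Z)^\top$. Every $g\in S$ satisfies $g(x)=K_{xu}K_{uu}^{-1}g(Z)$ and $\|g\|_{\mathcal H}^2=g(Z)^\top K_{uu}^{-1}g(Z)$. Hence $\mu=g_0$ and $v=1+\sum_{j\ge1}g_j^2$. The divergence equals $\frac12\sum_{j\ge0}\|g_j\|_{\mathcal H}^2-\frac12\log\det(K_{uu}^{-1}V)$, and the determinant is at least one. ∎

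We use two standard facts.

1. Suppose a family of sets has $W$ real parameters, and membership can be decided with $T$ arithmetic operations, comparisons and exponentials. Then its VC dimension is at most $CT^2W^2$ (Anthony and Bartlett, 1999, Theorem 8.14).
2. For sets of VC dimension $D_0$, the expected largest difference between empirical and true probability is at most $C\sqrt{D_0/n}$. Integrating over levels gives the bound $CB\sqrt{D_0/n}$ for $[0,B]$-valued functions whose level sets lie in such a family.

**Proposition 2.** *For any data distribution and $n\ge4$ there is a function $\Delta$ of the sample, with $E\Delta\le C(MD)^C\log n/\sqrt n$, for which the following holds. If $\hat q,q\in\mathcal Q_M$, the predictions of $q$ lie in $[1/n,1-1/n]$, and $J_{\rm DLM}(\hat q)\le J_{\rm DLM}(q)+1$, then*

$$\mathcal E(\bar{\hat q})\le\mathcal E(q)+\frac{\beta}{n}\,d_{KL}(q\|p)+\Delta .$$

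*Proof.* The clipped loss takes values in $[0,\log n]$. By (1), its nontrivial level sets have the form $\{y\mu(x)<\theta\sqrt{1+v(x)}\}$. The square root can be removed by checking signs and squaring. These sets therefore have VC dimension at most $C(MD)^C$.

Let $\Delta_0$ be the largest difference between empirical and true clipped loss over $\mathcal Q_M$. Clipping raises each loss of $\hat q$ by at most $2/n$ and leaves $q$ unchanged. Dropping the KL term of $\hat q$ gives the claim with $\Delta=2\Delta_0+3/n$. ∎

For $\tau\in(0,1]$, let $Z_\tau$ consist of the $2d$ points $\pm\tau e_j$ in Tasks A and C, and of the $4d$ points $(\pm\tau e_j,\pm\tau e_j)$ in Task B.

**Corollary 3.** *Consider any of the three tasks, and set $\delta=1$ if the inputs are uniform. Let $\eta\in(0,1)$, $\tau=c\delta\eta/\sqrt d$, $n\ge C(d/\delta\eta)^C$ and $0\le\beta\le\sqrt n$. Let $\hat q$ be within $1$ of the infimum of $J_{\rm DLM}$ over all $(m,V)$, for the kernel $K_0$ and pseudo inputs $Z_\tau$. Then $E\,\mathcal E(\bar{\hat q})\le\eta$.*

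*The same holds if $J_{\rm DLM}$ is minimized jointly over $\mathcal Q_M$, with $M=2$ in Task A, $M=4d$ in Task B and $M=4$ in Task C.*

*Proof.* On $\mathbb S$ define

$$\psi_j(x)=\frac{e^{(1+\tau^2)/2}}{2\tau}\big(K_0(x,\tau e_j)-K_0(x,-\tau e_j)\big)=\frac{\sinh(\tau x_j)}{\tau}.$$

Direct computation shows that the $\psi_j$ are orthogonal in $\mathcal H$, that $\|\psi_j\|_{\mathcal H}\le e$, and that $\|\psi(x)-x\|\le\tau^2/5$.

Thus $g=w^\top\psi$ and $\tilde g=\tilde w^\top\psi$ lie in $S$, have norm at most $e$, and are uniformly within $\tau^2$ of $w^\top x$ and $\tilde w^\top x$. In Task B the kernel factorizes over $(a,b)$. So $g=\psi(a)^\top\psi(b)$ lies in $S$, has norm at most $e^2\sqrt d$, and is within $\tau^2$ of $a^\top b$.

In Tasks A and B apply Lemma 1 to $(g_0,g_1)=\tau^{-2}(t^*g,g)$. In Task C apply it to $(g_0,g_1,g_2)=\tau^{-2}(g,g,\tilde g)$. The divergence is at most $Cd\tau^{-4}$, and the arguments of $\Phi$ are, respectively,

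$$\frac{t^*g}{\sqrt{2\tau^4+g^2}}\qquad\text{and}\qquad\frac{g}{\sqrt{2\tau^4+g^2+\tilde g^2}} .$$

These are bounded. They are within $C\tau$ of the true arguments whenever $|w^\top x|\ge\tau$, or $|a^\top b|\ge\tau$ in Task B. Since $\tau\sqrt d<\delta$, the remaining inputs have probability at most $C\tau\sqrt d$. Hence $\mathcal E(q)\le C\tau\sqrt d\le\eta/2$, and Proposition 2 applies.

With learned locations we may rotate the basis so that $w=e_1$ and $\tilde w=e_2$. Task A then uses two pseudo inputs and Task C uses four. ∎

## 4 Convergence to the Optimal Log Loss

The DLM objective is not convex, so Corollary 3 does not by itself give an efficient algorithm. This section provides one for label noise, under the following condition.

**Assumption 4.** *The kernel satisfies $K(x,x)=1$, and labels follow a concept $h$ with noise $\epsilon$. Some $g^*\in S$ with $\|g^*\|_{\mathcal H}=1$ satisfies $h(x)g^*(x)\ge\gamma>0$ almost surely.*

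Let $q_{g,t}$ be the posterior of Lemma 1 with $(g_0,g_1)=(tg,g)$, and let $\chi(z)=z/\sqrt{2+z^2}$. The DLM loss of $q_{g,t}$ on an example is $\ell(yt\chi(g(x)))$.

The algorithm starts at $g=0$ and makes one pass of stochastic gradient descent on this loss. It uses the geometry of $\mathcal H$ and step size $R/\sqrt n$, and after each step it projects onto $\{g\in S:\|g\|_{\mathcal H}\le R\}$. It returns $\hat g$, chosen uniformly among the $n$ points at which gradients were taken.

**Theorem 5.** *Suppose Assumption 4 holds, $R\ge2/\gamma$ and $|t-t^*|\le1$. Then, for every input distribution,*

$$E\,\mathcal E(q_{\hat g,t})\le C\Big(\frac{R^3}{\sqrt n}+R^3|t-t^*|+\frac1{R^2\gamma^4}\Big).$$

*Proof.* The function $F(z)=(1-\epsilon)\ell(z)+\epsilon\ell(-z)$ is minimized at $t^*$, and $c\le F''\le1$ on $[-t^*,t^*]$. Put $e(z)=F(t^*\chi(z))-F(t^*)$, so that

$$L(g):=\mathcal E(q_{g,t^*})=E\,e\big(h(x)g(x)\big).$$

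Up to constant factors, $e(z)$ equals $(1-\chi(z))^2$ and $-e'(z)$ equals $(1-\chi(z))\chi'(z)$. Therefore

$$\begin{aligned}e(z)&\asymp1,& -e'(z)&\asymp(1+|z|)^{-3}&&(z\le0),\\ e(z)&\asymp(1+z)^{-4},& -e'(z)&\asymp(1+z)^{-5}&&(z\ge0).\end{aligned}$$

We claim that for $|z|\le R$ and $z^\circ\ge R\gamma\ge2$,

$$e'(z)(z-z^\circ)\ge cR^{-2}e(z)-C(R\gamma)^{-4}.\tag{2}$$

There are three cases.

- If $z\le0$, then $z^\circ-z\ge2+|z|$. The left side is at least $c(1+|z|)^{-2}\ge cR^{-2}$.
- If $0<z\le z^\circ/2$, then $z^\circ-z\ge\max(z,1)$. The left side is at least $c(1+z)^{-4}\ge c\,e(z)$.
- If $z>z^\circ/2$, the left side is at least $ze'(z)\ge-C(R\gamma)^{-4}$. Also $e(z)\le C(R\gamma)^{-4}$.

Apply (2) with $z=hg$ and $z^\circ=Rhg^*$, and average over $x$. For every $g$ in the ball,

$$L(g)\le CR^2\langle\nabla L(g),g-Rg^*\rangle+CR^{-2}\gamma^{-4}.\tag{3}$$

Let $g^{(i)}$ be the iterates and $d_i$ the stochastic gradients, which satisfy $\|d_i\|\le C$. Expanding $\|g^{(i+1)}-Rg^*\|^2$ and telescoping gives

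$$\frac1n\sum_i\langle d_i,g^{(i)}-Rg^*\rangle\le CR/\sqrt n .$$

The conditional mean of $d_i$ is within $C|t-t^*|$ of $\nabla L(g^{(i)})$. Moreover, $\mathcal E(q_{g,t})\le L(g)+C|t-t^*|$. Averaging (3) over the iterates proves the theorem. ∎

With $t=t^*$ and $R=C\gamma^{-2}\eta^{-1/2}$, the algorithm reaches excess log loss $\eta$ in $O(\gamma^{-12}\eta^{-5})$ steps. In focused Task A with pseudo inputs $Z_\tau$, the function $w^\top\psi$ gives Assumption 4 with $\gamma=\delta/(4\sqrt d)$. The running time is then polynomial in $d$, $1/\delta$ and $1/\eta$.

If only a positive lower bound on $\epsilon$ is known, one can try a grid of values of $t$ with spacing $c\eta/R^3$ and keep the smallest $J_{\rm DLM}$. For RBF kernels, Proposition 2 transfers the guarantee to the selected posterior. It also covers any further descent on $J_{\rm DLM}$ over all parameters.

## 5 Lower Bounds for the ELBO

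We need some facts about spherical harmonics (Atkinson and Han, 2012). Let $Y_{j1},\dots,Y_{jN_j}$ be an orthonormal basis of the harmonics of degree $j$ on $\mathbb S$, and let $\Pi_j$ project onto their span. Then

$$\sum_lY_{jl}(x)Y_{jl}(x')=N_jP_j(x^\top x'),\qquad N_j\le d^j,\qquad\frac{N_{j+1}}{N_j}\ge\frac{j+d-2}{j+1},\tag{4}$$

where $P_j$ is the Gegenbauer polynomial with $P_j(1)=1$. The polynomials $Q_j(r)=\sqrt{N_j}\,P_j(r/\sqrt d)$ form an orthonormal basis for the law of $r$. Put

$$L_{d,k}=\sqrt{N_{k+1}}\big/k^2 .$$

By (4), $L_{d,d}\ge c(3/2)^d$. For fixed $k$, $L_{d,k}=\Omega(d^{(k+1)/2})$.

The first theorem covers every $q$ whose marginals $q(f(x))$ are log-concave. This includes all Gaussian posteriors, with any number of pseudo inputs. By Prékopa's theorem it also includes the exact and the tempered posteriors.

**Theorem 6.** *Fix $s\ge1$ and $\beta_0>0$. There are $c_0,c_1>0$ with the following property. Let $k\ge1$, $\delta=c_0/k^2$ and $n\le c_1L_{d,k}$. For any list of at most $n$ continuous kernels with $K(x,x)\le s^2$, there is a direction $w$ in Task A for which the next statement holds with probability at least $0.9$.*

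*For every kernel in the list and every $\beta\ge\beta_0$, each $q$ with log-concave marginals and $J_{\rm ELBO}(q)\le J_{\rm ELBO}(p)$ satisfies*

$$\mathcal E(q)\ge c_1\ \text{ for focused inputs},\qquad\mathcal E(q)\ge c_1k^{-6}\ \text{ for uniform inputs}.\tag{5}$$

The second theorem removes the restrictions on $\beta$ and the amplitude, in the regime where data are plentiful relative to $M$.

**Theorem 7.** *Fix $\Gamma\ge1$. There are $c_0,c_1,C>0$ with the following property. Let $k\ge1$, $\delta=c_0/k^2$, $M\le c_1L_{d,k}$ and $n\ge C(Mdk)^C$. In Task B, with probability at least $0.9$, the bound (5) holds for every $q\in\mathcal Q_M$ such that $\sum_iE_q\,\ell(y_if_i)\le\Gamma n$.*

The prior with kernel $K_0$ has $J_{\rm ELBO}=n$. So for every $\beta\ge0$, any solution within $1$ of the optimal ELBO over $\mathcal Q_M$ meets the last condition with $\Gamma=2$.

Both proofs rest on two lemmas. The first says that good predictions force the posterior mean to jump at the boundary.

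**Lemma 8.** *Suppose labels follow $h$ with noise $\epsilon\le1/4$, and $q$ has log-concave marginals with mean $\mu$. Then $\mathcal E(q)\ge\rho(h\mu<1/8)/140$. For $n\ge4$ the same holds for $\bar q$.*

*Proof.* Let $W=h(x)f(x)+G$, where $f\sim q$ and $G$ is an independent standard normal. The predicted probability of the label $-h(x)$ is $\Pr(W\le0)$.

The law of $W$ is log-concave, so $\Pr(W\le EW)\ge1/e$ (Grünbaum's inequality; see Lovász and Vempala, 2007). Its density is at most $0.4$. If $h(x)\mu(x)<1/8$, it follows that $\Pr(W\le0)\ge1/e-0.05>0.31$. Clipping preserves this inequality.

The true probability is at most $0.25$. By Pinsker's inequality, the excess loss at $x$ is at least $2(0.06)^2>1/140$. ∎

The second lemma says that a function of moderate size cannot jump unless it has high-degree content. Write

$$T_k(\mu)=\sum_{j>k}\langle\mu,Q_j(r)\rangle_{L^2(\nu)}^2 .$$

**Lemma 9.** *For every $A\ge1$ there is $c_A>0$ with the following property. In Task A or B, let $\delta\le c_A/k^2$. Suppose that $\rho\ge\nu/2$ on $\{|r|\ge\delta\}$ and that $\rho\ge\alpha\nu_\delta$. If $\mu\in L^2(\nu)$ satisfies $\|\mu\|_{L^{3/2}(\rho)}\le A$ and $T_k(\mu)\le c_A\delta$, then*

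$$\rho(h\mu<1/8)\ge c_A\alpha^3 .$$

*Proof.* Write $E_\nu[\mu\mid r]=P(r)+\zeta(r)$, where $P$ is a polynomial of degree at most $k$ and $\|\zeta\|_{L^2(\nu)}^2=T_k(\mu)$. Let $I=\int_{-1}^1|P|$.

The function $P(\cos\theta)\sin\theta$ is a trigonometric polynomial of degree at most $k+1$. Each of its Fourier coefficients is at most $I/\pi$ in modulus. Hence $|P|\le CkI$ on $[-\frac34,\frac34]$. Bernstein's inequality then gives $|P'|\le Ck^2I$ on $[-\frac12,\frac12]$.

The interval $[-\delta,\delta]$ contributes at most $C\delta kI\le I/2$ to $I$. Therefore

$$I\le C\big(E_\nu[|\mu|\,1_{|r|\ge\delta}]+\|\zeta\|_{L^2(\nu)}\big)\le CA .$$

Under $\nu_\delta$ the variable $r$ is symmetric, and the band $\delta\le|r|\le2\delta$ has $\nu$-measure at least $c\delta$. For small $c_A$ we obtain

$$E_{\nu_\delta}[h\mu]\le2\delta\sup_{|r|\le2\delta}|P'(r)|+C\sqrt{T_k(\mu)/\delta}\le\frac1{16}.$$

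On the other hand, let $\pi_0=\rho(h\mu<1/8)$. Since $\nu_\delta\le\rho/\alpha$, Hölder's inequality gives

$$E_{\nu_\delta}[h\mu]\ge\frac18\Big(1-\frac{\pi_0}\alpha\Big)-\frac{A\pi_0^{1/3}}\alpha\ge\frac18-\frac{2A\pi_0^{1/3}}\alpha .$$

Comparing the two bounds yields $\pi_0\ge(\alpha/32A)^3$. ∎

The focused distributions satisfy the hypothesis with $\alpha=1/2$, and the uniform distribution satisfies it with $\alpha=c\delta$. This accounts for the two bounds in (5).

We also record how the ELBO limits the size of $\mu$. Suppose its loss term is at most $\Gamma n$. Jensen's inequality gives $\sum_i\ell(y_i\mu(x_i))\le\Gamma n$. Also, each label has probability at least $\epsilon$ at a fresh input. So for all $\lambda>0$,

$$\frac1n\#\{i:y_i\mu(x_i)\le-\lambda\}\le\frac{2\Gamma}{\lambda^2},\qquad\Pr\big(y\mu(x)\le-\lambda\big)\ge\epsilon\,\rho(|\mu|\ge\lambda).\tag{6}$$

*Proof of Theorem 6.* Because $\ell''\le1$, the prior has $J_{\rm ELBO}\le\Gamma n$ with $\Gamma=1+s^2$. So (6) holds, and $d_{KL}(q\|p)\le\Gamma n/\beta_0$.

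Consider a finite linear combination of values of $f$ with prior variance $\sigma^2$. By the Donsker–Varadhan inequality, its mean under $q$ is at most $\sigma\sqrt{2d_{KL}(q\|p)}$ in absolute value. It follows that

$$\mu\in\mathcal H,\qquad\|\mu\|_{\mathcal H}^2\le Cn,\qquad\sup_x|\mu(x)|\le C\sqrt n .\tag{7}$$

*The mean has moderate size.* Take a $\{0,1\}$-valued loss with true risk $\mathcal R(f)$ and empirical risk $\mathcal R_n(f)$. For each $f$ we have $Ee^{n(\mathcal R/2-\mathcal R_n)}\le1$. By the Markov and Donsker–Varadhan inequalities, with probability at least $1-\xi$ every distribution $\pi$ over $f$ satisfies

$$\tfrac12E_\pi\mathcal R\le E_\pi\mathcal R_n+\frac{d_{KL}(\pi\|p)+\log(1/\xi)}n .\tag{8}$$

For each $\lambda\in\{1,2,4,\dots\}$ up to $C\sqrt n$, put $\theta=2s\sqrt{\log2\lambda}$ and use the loss $1\{yf(x)\le-2\theta\}$. Take a union bound over $\lambda$ and the kernels. With probability at least $0.9$, all of these instances of (8) hold with $\log(1/\xi)\le C\log2n$.

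Let $\pi$ be the prior shifted by $\theta\mu/\lambda$. By the Cameron–Martin formula and (7), its divergence from the prior is at most $Cn\lambda^{-2}\log2\lambda$. If $y\mu(x)\le-2\lambda$, the loss is one with $\pi$-probability at least $1/2$. If $y\mu(x)>-\lambda$, this probability is at most $e^{-\theta^2/2s^2}=(2\lambda)^{-2}$. Combining (6) and (8),

$$\rho(|\mu|\ge2\lambda)\le C\Big(\frac{\log2\lambda}{\lambda^2}+\frac{\log2n}n\Big).$$

Multiply by $(4\lambda)^{3/2}$ and sum over $\lambda$. This gives $E_\rho|\mu|^{3/2}\le C+Cn^{-1/4}\log2n\le C$. Thus $\|\mu\|_{L^{3/2}(\rho)}\le A$ for a constant $A$ that does not depend on $\rho$. We take $c_0=c_A$.

*The mean has little high-degree content.* Let $\mathcal K$ be the integral operator of a kernel on $L^2(\nu)$, and write $Q_j^w(x)=Q_j(\sqrt d\,w^\top x)$. Then

$$\langle\mu,Q_j^w\rangle^2\le\|\mu\|_{\mathcal H}^2\langle Q_j^w,\mathcal KQ_j^w\rangle .$$

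By (4), the average of $Q_j^w\otimes Q_j^w$ over uniform $w$ is $\Pi_j/N_j$. Hence

$$E_w\sum_{j>k}\langle Q_j^w,\mathcal KQ_j^w\rangle=\sum_{j>k}\frac{\mathrm{tr}(\Pi_j\mathcal K)}{N_j}\le\frac{s^2}{N_{k+1}} .$$

Sum this over the list, and choose $w$ for which the total is at most its average. This choice does not depend on the sample. By (7),

$$T_k(\mu)\le Cn^2/N_{k+1}\le Cc_1^2/k^4,$$

which is at most $c_A\delta$ for small $c_1$. Lemmas 9 and 8 give (5). ∎

*Proof of Theorem 7.* The sets $\{y\mu(x)\le-\lambda\}$, as $q$ ranges over $\mathcal Q_M$, have VC dimension at most $C(Md)^C$. With probability at least $0.9$, their empirical and true probabilities differ by at most $\Delta=C(Md)^C/\sqrt n$. By (6),

$$\rho(|\mu|\ge\lambda)\le C(\lambda^{-2}+\Delta)\qquad\text{for all }\lambda>0.\tag{9}$$

Since $\nu\le2\rho$ in Task B, a bound of the same form holds for $\nu$.

An RBF kernel factorizes over coordinates. So $\mu(a,b)=F(a)^\top G(b)$ for maps $F,G$ into $\mathbb R^M$, and $\mu$ has rank at most $M$. It may still be very large on a set that the sample misses. We remove such a set without increasing the rank.

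Let $\xi\in(0,1)$, $J=\lceil M/\xi\rceil$ and $U=C'J$, for a large constant $C'$. Suppose for now that $\Delta\le(M^2U)^{-2}$. Draw auxiliary points $a_1,\dots,a_J,b_1,\dots,b_J$ independently and uniformly from $\mathbb S$. Call $a$ *good* if

$$F(a)=\sum_i\theta_iF(a_i)\quad\text{for some $\theta$ with }\sum_i|\theta_i|\le M .$$

Define good points $b$ in the same way using $G$.

Among any $J+1$ vectors in $\mathbb R^M$, choose a basis of their span with maximal volume. By Cramer's rule it represents each of the others with coefficients in $[-1,1]$. By exchangeability, the expected measure of the points $a$ that are not good is at most $M/(J+1)\le\xi$. The same holds for $b$. By Markov's inequality, each of these two measures exceeds $4\xi$ with probability at most $1/4$.

By (9), the probability that some $|\mu(a_i,b_l)|\ge U$ is at most $CJ^2/U^2\le1/4$. We can therefore fix auxiliary points for which none of these three events occurs.

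Let $\mu'(a,b)=\mu(a,b)$ if both $a$ and $b$ are good, and $\mu'(a,b)=0$ otherwise. Then $\mu'$ has rank at most $M$, and

$$|\mu'|\le\min(|\mu|,M^2U),\qquad\nu(\mu'\ne\mu)\le8\xi .$$

Integrating (9) up to $M^2U$ gives

$$\|\mu'\|_{L^{3/2}(\rho)}\le A,\qquad\|\mu'\|_{L^2(\nu)}^2\le C\log(M^2U),$$

where $A$ depends only on $\epsilon$ and $\Gamma$.

Take $c_0=c_A$ and $\xi=c\delta^4$. The supposed bound on $\Delta$ then follows from $n\ge C(Mdk)^C$. Since $\rho\le C\nu/\delta$ and $\alpha\ge c\delta$, a small enough constant in $\xi$ ensures $\rho(\mu'\ne\mu)\le c_A\alpha^3/2$.

Let $\mathcal A$ be the integral operator with kernel $\mu'(a,b)$. By (4), $\langle\mu',Q_j(r)\rangle=\mathrm{tr}(\Pi_j\mathcal A)/\sqrt{N_j}$. The sum $\sum_j|\mathrm{tr}(\Pi_j\mathcal A)|$ is at most the nuclear norm of $\mathcal A$, which is at most $\sqrt M\,\|\mu'\|_{L^2(\nu)}$. For small $c_1$ we get

$$T_k(\mu')\le\frac{CM\log(M^2U)}{N_{k+1}}\le\frac{CM^2k^2}{N_{k+1}}\le c_A\delta .$$

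Lemma 9, applied to $\mu'$, now shows that $\rho(h\mu<1/8)\ge c_A\alpha^3/2$. Lemma 8 finishes the proof. ∎

For the exponential separations, take $k=d$ and focused inputs. Then $\delta=c_0/d^2$, so Corollary 3 needs only $\mathrm{poly}(d,1/\eta)$ examples. In Task A, Theorem 5 also gives polynomial running time. By contrast, the exact posterior and the ELBO solutions have constant excess loss in Task A for $n\le c(3/2)^d$. In Task B the ELBO has constant excess loss on large samples for $M\le c(3/2)^d$.

The gap does not require focused inputs. For uniform inputs and a small fixed $\eta$, choosing $k$ of order $\eta^{-1/6}$ gives lower bounds of the form $d^{\,\Omega(\eta^{-1/6})}$ as $d\to\infty$.

## 6 Lower Bounds for Other Likelihoods

The natural remedy for Tasks A and B is a likelihood with a built-in flip probability, and the preceding theorems do not apply to it. This section shows that in Task C no monotone likelihood allows exact inference to match DLM.

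An *isotropic GP classifier* consists of a constant prior mean, a continuous rotation invariant kernel on $\mathbb S$, and a likelihood $p(y=1|f)=F(f)$ with $F:\mathbb R\to[0,1]$ monotone. We allow any hyperprior over these three components and impose no bound on the amplitude. Let $p_i$ be the exact Bayesian predictor after $i$ examples, and let $D_k=\sum_{j\le k}N_j$.

The proof uses the following inequality of Chen, Dafnis and Paouris (2015, Theorem 1). Suppose $X$ is a centered Gaussian vector with covariance $\Sigma\preceq\kappa\,\mathrm{diag}(\Sigma)$. Then, for nonnegative functions $\varphi_i$,

$$E\prod_i\varphi_i(X_i)\le\prod_i\big(E\varphi_i(X_i)^\kappa\big)^{1/\kappa}.\tag{10}$$

**Theorem 10.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $1\le k\le d^{1/25}$ and $n=\lceil\sqrt d\,D_k\rceil\ge d^{k/2}$. In Task C, every isotropic GP classifier satisfies*

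$$\frac1n\sum_{i=0}^{n-1}E\,\mathcal E(p_i)\ge\frac c{k^4}.$$

Let $\mathcal F_k$ be the class of predictors $F(P(x))$, with $F$ monotone and $P$ a polynomial of degree at most $k$. We first show that this class cannot approximate the target.

**Lemma 11.** *For large $d$ and $k\le d$, every predictor in $\mathcal F_k$ has excess log loss at least $c/k^4$ in Task C.*

*Proof.* We may take $w=e_1$, $\tilde w=e_2$ and $F$ nondecreasing. Parameterize the sphere by

$$x=\frac{\big(2z/\sqrt d,\ (1-\|z\|^2/d)\,\omega\big)}{1+\|z\|^2/d},\qquad z\in\mathbb R^2,\ \|z\|<\sqrt d,$$

where $\omega$ is a unit vector in $\mathbb R^{d-2}$. Under $\nu$, the variables $z$ and $\omega$ are independent. The pair $(x_1,x_2)$ has density $\frac{d-2}{2\pi}(1-x_1^2-x_2^2)^{(d-4)/2}$, so $z$ has density at least $c$ on the unit disc. The true class probability is $\Phi(z_1/\|z\|)$.

Fix $\omega$, and call $z$ *bad* if the prediction differs from the truth by more than $0.05$. By Pinsker's inequality, it suffices to show that the bad points in the unit disc have area at least $c/k^4$. Define a triangle and two sectors,

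$$T=\{|z_1|\le z_2/8,\ z_2\le\tfrac12\},\qquad S_\pm=\{\|z\|\le c'/k^2,\ \pm z_1\ge\|z\|/2\}.$$

At points that are not bad, the prediction lies in $[0.4,0.6]$ on $T$, exceeds $0.6$ on $S_+$, and is below $0.4$ on $S_-$.

If either sector is entirely bad, we are done. Otherwise choose points $z_\pm\in S_\pm$ that are not bad. By monotonicity, $P(z_-)<P(z)<P(z_+)$ for every $z\in T$ that is not bad. After an affine change of $P$ we may assume $P(z_\pm)=\pm1$.

The function $G(z)=(1+\|z\|^2/d)^kP(z)$ is a polynomial in $z$ of degree at most $2k$. It satisfies $G(z_+)\ge1$ and $G(z_-)\le-1$. At points of $T$ that are not bad, $|G|\le e$.

Let $B=\max_T|G|$. Markov's inequality for convex bodies (Wilhelmsen, 1974) gives $\max_T\|\nabla G\|\le Ck^2B$. Iterating it, every $j$th directional derivative at the vertex $0$ is at most $(Ck^2)^jB$. Taylor expansion at $0$ yields

$$2\le G(z_+)-G(z_-)\le2B(e^{Cc'}-1).$$

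For small $c'$ this forces $B\ge6$. The gradient bound then shows that $|G|\ge3>e$ on the part of $T$ within distance $c/k^2$ of a maximizer. That part is bad and has area at least $c/k^4$. ∎

The next lemma says that components of degree above $k$ are nearly uncorrelated across the sample. It is proved in the appendix.

**Lemma 12.** *With $d,k,n$ as in Theorem 10, let $B_j=[P_j(x_i^\top x_l)]_{i,l\le n}$ and $\kappa=\sup_{j>k}\|B_j\|$. Then $\kappa\ge1$ and $E\kappa\le1+Ck^2d^{-1/4}\sqrt{\log d}$.*

*Proof of Theorem 10.* Let $p(y_{1:n}|x_{1:n})$ be the marginal likelihood, and let $H$ be the conditional entropy of a label given its input. By the chain rule,

$$\frac1n\sum_{i<n}E\,\mathcal E(p_i)=\frac1nE\big[-\log p(y_{1:n}|x_{1:n})\big]-H.\tag{11}$$

Fix the hyperparameters. By Schoenberg's theorem the kernel is $\sum_ja_jP_j(x^\top x')$ with summable $a_j\ge0$. So $f$ is the sum of a random polynomial $P$ of degree at most $k$ and an independent centered remainder. The remainder has variance $\sigma^2=\sum_{j>k}a_j$ at every point. Its covariance on the sample is $\sum_{j>k}a_jB_j\preceq\kappa\sigma^2I$.

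Write $F_{+1}=F$ and $F_{-1}=1-F$, and let $\tilde F(z)=EF(z+\sigma G)$ for standard normal $G$. The function $\tilde F$ is monotone. Apply (10) to the remainder and use $F_y^\kappa\le F_y$. This gives

$$p(y_{1:n}|x_{1:n},P)\le\prod_i\tilde F_{y_i}(P(x_i))^{1/\kappa}\le e^{-n\hat R/\kappa},$$

where $\hat R\in[0,\log2]$ is the infimum of the empirical log loss over $\mathcal F_k$. The bound does not depend on $P$ or on the hyperparameters, so it survives integration over both. Thus

$$-\tfrac1n\log p(y_{1:n}|x_{1:n})\ge\hat R-(\kappa-1).\tag{12}$$

It remains to bound $E\hat R$ from below. Replacing a link $F$ by $(dF+1)/(d+2)$ keeps the predictor in $\mathcal F_k$. It increases each loss by at most $2/d$ and makes the loss at most $\log(d+2)$. For each label, the level sets of the loss are polynomial threshold sets, so they have VC dimension at most $CD_k$. Lemma 11 now gives

$$E\hat R\ge H+\frac c{k^4}-\frac2d-Cd^{-1/4}\log d .$$

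Combine this with (11), (12) and Lemma 12. Since $k\le d^{1/25}$, all error terms are $o(k^{-4})$ as $d\to\infty$, uniformly in $k$. ∎

By Corollary 3, DLM with four learned pseudo inputs, retrained after each example, has average excess loss at most $Cd\,n^{-c}$ on the same sequence. For $k=\lfloor d^{1/25}\rfloor$ this is $\exp(-d^{\Omega(1)})$, whereas the Bayesian average is at least $cd^{-1/10}$.

Theorem 10 bounds an average, not the loss at one sample size. If the likelihood is bounded away from $0$ and $1$, as with a fixed flip probability, every term of the average is bounded. An $\Omega(k^{-4})$ fraction of the predictors $p_i$ must then have expected excess loss $\Omega(k^{-4})$.

## 7 Related Work

Sheth and Khardon (2020) give risk bounds for DLM under smoothed or bounded losses. Jankowiak et al. (2020) and Wei et al. (2021) apply it to sparse GPs, and the latter prove convergence to stationary points with biased gradients. Proposition 2 is a routine bound of the first kind. Theorem 5 gives a finite time guarantee on the test loss itself, for a narrower class of problems. Wei and Khardon (2022) report that DLM can underperform the ELBO in neural networks. Our results show that its advantage can be large, not that it is always present.

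Related objectives are studied by Masegosa (2020), Morningstar et al. (2022), Lai and Yao (2024), McLatchie et al. (2025) and Javeed et al. (2026). In this work, strict improvement over Bayesian prediction comes from a mixture that outperforms every single element of the model. In focused Task A with an RBF prior, a single element is already optimal, and the separation is in the number of examples needed. We are not aware of an earlier superpolynomial separation of this type between the two objectives.

Using latent variance to model label noise is an old idea. It underlies random coefficient probit models (Hausman and Wise, 1978) and heteroscedastic neural classifiers (Collier et al., 2021). Likelihoods with a flip probability are used for GPs by, for example, Kim and Ghahramani (2008). Efficient learning of noisy halfspaces is due to Bylander (1994) and Blum et al. (1998). The contribution of Theorem 5 is that the DLM loss achieves it. The proof follows the potential argument used for generalized linear models by Kakade et al. (2011).

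Long and Servedio (2010) show that label noise defeats convex losses over a fixed linear class. The closest lower bound to Theorem 6 is that of Daniely et al. (2014), who study the agnostic classification error of kernel methods. We borrow their plan of averaging over rotations and reducing to a univariate polynomial that cannot change quickly. The shifted prior in our proof is the margin technique of Langford and Shawe-Taylor (2002). Task B and its harmonic analysis follow the depth separation of Daniely (2017). The rank of RBF expansions lets us avoid his bound on the weights.

Finally, Giordano et al. (2022) and Agapiou and Wang (2024) prove that GP regression is polynomially suboptimal on certain function classes. Ghorbani et al. (2021) show that kernel regression in high dimension behaves like low-degree polynomial regression. Lemma 12 is a version of their Gram matrix estimate that allows the degree to grow. Those results use the linearity of the estimator. Theorem 10 treats nonlinear, non-conjugate posteriors through the marginal likelihood.

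## 8 Conclusion

The paper shows that the difference between the ELBO and DLM can determine whether a GP classifier learns from polynomially many examples. Under label noise, DLM needs only a function with the correct sign, because its covariance supplies the normalization. The probit ELBO needs a function of moderate size that jumps at the boundary. Changing the kernel, tuning the regularization and changing the likelihood each fail to close the gap on an explicit task.

Several questions remain open. The three lower bounds use three different tasks, and the bound for general likelihoods covers only exact inference with isotropic kernels. The polynomial time guarantee needs a margin and a restricted covariance, and we do not know when descent over all $(m,V)$ from a generic starting point succeeds. It would also be useful to know whether an exponential separation holds for classification error.

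## Appendix A: Proof of Lemma 12

Each $B_j$ has unit diagonal, so $\kappa\ge1$. For large $d$, (4) gives $D_k\le2N_k$, and hence

$$d\le n\le3d^{k+1/2},\qquad\log n\le Ck\log d,\qquad n/N_j\le Ck/\sqrt d\le1\quad(j>k).$$

For independent uniform $x,x'$ we also have $EP_j(x^\top x')^2=1/N_j$.

**Degrees $k<j\le4k$.** We use Theorem 5.62 of Vershynin (2012). Let $A_1,\dots,A_n$ be independent isotropic vectors in $\mathbb R^N$, $N\ge n$, each of norm $\sqrt N$. The theorem states that $B=[A_i^\top A_l/N]$ satisfies

$$E\|B-I\|\le C\Big(\log n\cdot E\max_i\sum_{l\ne i}B_{il}^2\Big)^{1/2}.$$

By (4), it applies to $B_j$ with $A_i=(Y_{jl}(x_i))_l$.

Laplace's formula states that $P_j(t)=E(t+\mathrm i\sqrt{1-t^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. The base has modulus at most one, so $|P_j(t)|\le t^2+1/(d-1)$ for $j\ge2$.

Also $\Pr(|x^\top x'|>\lambda)\le2e^{-d\lambda^2/2}$. So outside an event of probability $n^{-2}$, every squared off-diagonal entry of $B_j$ is at most $b=C(\log n)/d$. The exceptional event contributes at most $1/n$ to the expected maximum.

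Truncate the squared entries at $b$, and let $S_i$ be their sum over $l\ne i$. Given $x_i$, the terms of $S_i$ are independent, lie in $[0,b]$, and have mean at most $1/N_j$. Thus $Ee^{S_i/b}\le\exp(2n/bN_j)$, which implies

$$E\max_iS_i\le b\log n+2n/N_j\le Ck/\sqrt d .$$

It follows that $E\|B_j-I\|\le Ck\,d^{-1/4}\sqrt{\log d}$ for each of these $3k$ degrees.

**Degrees $j>4k$.** For large $d$, (4) shows that $N_{4k+1}\ge d^{0.9(4k+1)}$ and that $N_j/(j+1)^2$ is nondecreasing in $j$. Using the Frobenius norm,

$$E\sum_{j>4k}\|B_j-I\|_F^2\le n^2\sum_{j>4k}\frac1{N_j}\le\frac{Ckn^2}{N_{4k+1}}\le Ck\,d^{-3/2}.$$

So these degrees together contribute at most $C\sqrt k\,d^{-3/4}$ to $E(\kappa-1)$. Adding the contributions of the two ranges proves the lemma. ∎
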